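# Can Many Follower Types Share a Best Response? A Short Proof for Random Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader can learn about a privately informed follower only if different follower types act differently. The main theorem of Albert, Dawkins, Han and Xu says that in a random Bayesian Stackelberg game they usually must: with $N$ types, the probability that some leader strategy gives all types a common best response is $O(1/N)$. Their proof uses the stochastic geometry of random conical tessellations. We give a three-paragraph proof whose only geometric step is to expand one vector in a basis. It works under the same assumption, invokes no outside theorem, and gives a bound that is exponentially small in $N$. We also examine what the theorem implies about effective learning. The corollary that those authors draw from it is false as stated, and we prove its intended conclusion directly when follower payoffs have a positive density.

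## 1 Introduction

A seller who meets the same buyer every day might hope to discover his valuation and adjust her price. If the buyer is patient and strategic, this earns her nothing, since no dynamic policy beats the best fixed price. Albert, Dawkins, Han and Xu [1] call this folk result the *No Learning Theorem*. They argue that pricing is exceptional among leader-follower interactions, and they support this view by analyzing games with random follower payoffs.

Their analysis rests on one theorem [1, Theorem 3]. When there are many follower types, it is unlikely that any mixed strategy of the leader makes a single action optimal for all of them. For one fixed strategy this is immediate from independence. The difficulty is that the statement concerns a continuum of strategies at once. The proof in [1] handles this by studying the cells into which the types' indifference hyperplanes cut the strategy space. This leads us to ask, "How much of that geometry does the theorem need?"

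### 1.1 Contributions

Our main contribution is a short proof of [1, Theorem 3] at full strength. Suppose the leader has $m$ actions and the follower has $n$. We show that any $m$ types rule out a given follower action, for all leader strategies at once, with probability at least $2^{-m}$. Disjoint groups of types do so independently. A common best response among $N$ types therefore has probability at most
$$n(1-2^{-m})^{\lfloor N/m\rfloor}.$$
This is Theorem 1, and Appendix A.1 contains its entire proof. The bound is uniform over payoff distributions, and it does not need the two lower bounds on $N$ imposed in [1].

Our second contribution concerns the step from distinct responses to effective learning, and is independent of the first. We give two counterexamples to [1, Corollary 1], which makes that step. We then prove that learning is effective, except with exponentially small probability, whenever follower payoffs have a positive density (Theorem 2).

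### 1.2 Related Work

The closest work is [1], from which we take the model and the statement. Its proof generalizes the spherical quermassintegrals and extends a formula of Hug and Schneider [6] for random Schläfli cones. It then estimates a ratio of binomial sums, applies Markov's inequality, and reveals the types in two stages. Our proof uses none of these steps.

#### 1.2.1 Random Half-Spaces

A shorter route than that of [1] is already available through Wendel's theorem [11]. For $N$ independent symmetric vectors in general position in $\mathbb R^m$, it gives the probability of lying in a common half-space as $2^{1-N}\sum_{k<m}\binom{N-1}{k}$. Exponential decay follows from this formula, so we do not claim the rate as a new fact of geometric probability.

Wendel's proof combines sign symmetry with Schläfli's count of the cells of a hyperplane arrangement, which comes from a recursion in $N$ and $m$. Cover [2] uses the same count for random zero-sum games, and Morrison [8] gives an exposition of both results. Kabluchko and Tarasov [7] recently reproved Wendel's formula by a wall-crossing argument. Hayakawa, Lyons and Oberhauser [4] obtain exponential bounds without symmetry by analyzing the point of the convex hull nearest the origin.

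Each of these arguments analyzes the configuration of all $N$ vectors. We keep Wendel's sign symmetry but look at only $m$ vectors at a time, so no cell count, recursion or deformation is needed.

#### 1.2.2 Other Related Work

Both of our ingredients are classical. Flipping signs in a linear relation is the well-known solution to Problem A6 of the 1992 Putnam competition, generalized by Howard and Sisson [5]. The probability $2^{-m}$ is also the square case of a formula that Morrison [8] derives from Schläfli's count. Splitting a sample into independent groups is standard, and it is applied to convex hulls in the proof of [4, Proposition 4].

What we add is the observation that these two ingredients suffice for the theorem of [1]. Applying them to the vector $(-1,\dots,-1)$ also disposes of ties between follower actions with no further argument.

## 2 Preliminaries and Problem Setup

We use the model of [1].

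### 2.1 Bayesian Stackelberg Games

The leader (she) has actions $[m]$ and payoff matrix $R\in[0,1]^{m\times n}$. The follower (he) has actions $[n]$ and a private type $\theta$, drawn from a prior $\mu$ on a set $\Theta$ of size $N$. Type $\theta$ has payoff matrix $C^\theta\in\mathbb R^{m\times n}$.

The leader commits to a strategy in the simplex
$$\Delta^m=\{x\in\mathbb R^m: x\ge 0,\ x\cdot\mathbf 1=1\},$$
where $\mathbf 1$ is the all-ones vector. We write $e_i$ for her $i$-th pure strategy. If the follower answers $x$ with action $j$, he receives $x\cdot C^\theta_{\cdot,j}$ and she receives $U(x,j)=x\cdot R_{\cdot,j}$. The strategies to which $j$ is a best response for type $\theta$ form the set
$$\mathtt{BR}_\theta(j)=\{x\in\Delta^m: x\cdot C^\theta_{\cdot,j}\ge x\cdot C^\theta_{\cdot,k}\text{ for all }k\in[n]\}.$$
The follower always breaks ties in the leader's favor. A strategy $x^*$ that maximizes her expected payoff is a *Bayesian Stackelberg equilibrium* (BSE), and we denote its value by $U^*$. A row of $R$ is *dominant* if it is entrywise at least as large as every other row.

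### 2.2 Learning in Dynamic Bayesian Stackelberg Games

In the dynamic game, the type is drawn once and play lasts for $T$ rounds. The leader commits to a *policy*, which maps the follower's past actions to her next strategy. The follower then chooses an action sequence that maximizes his total payoff.

**Definition 1 (Effective Learning [1]).** A policy *learns effectively* if it earns the leader more than $TU^*$ in expectation, and in some round two optimally responding types face different leader strategies.

## 3 Common Best Responses in Random Bayesian Stackelberg Games

We begin with an example of how a few types can settle the question for every leader strategy at once.

**Example 1.** Let $m=2$. Suppose that, for two types, the payoff column of action $j$ minus that of action $j'$ equals $v_1=(\tfrac12,-1)$ and $v_2=(-1,\tfrac12)$ respectively. The leader can make either type prefer $j$ to $j'$. However, $2v_1+2v_2=-\mathbf 1$, so every $x\in\Delta^m$ satisfies
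$$2\,x\cdot v_1+2\,x\cdot v_2=-1.$$
Whatever she plays, one of the two types strictly prefers $j'$.

We will show that identities of this kind are common in random games.

**Definition 2 (Random Bayesian Stackelberg Game).** In a *random game*, $R$, $\Theta$ and $\mu$ are fixed, and the matrices $C^\theta$ are independent samples from a distribution $f$.

**Assumption 1 (Generic Follower Payoffs [1, Assumption 2]).** Every $j\in[n]$ has a partner $j'\in[n]$ for which $v=C^\theta_{\cdot,j}-C^\theta_{\cdot,j'}$ satisfies two conditions:

1. $v$ and $-v$ have the same distribution.
2. $P(v\in L)=0$ for every proper linear subspace $L$ of $\mathbb R^m$.

**Theorem 1.** *In a random game satisfying Assumption 1,*
$$P\Bigg(\bigcup_{j\in[n]}\ \bigcap_{\theta\in\Theta}\mathtt{BR}_\theta(j)\neq\emptyset\Bigg)\le n\,(1-2^{-m})^{\lfloor N/m\rfloor}.$$
*In particular, for fixed $m$ and $n$ this probability is $O(1/N)$, uniformly in $f$.*

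The last sentence is [1, Theorem 3]. The proof is in Appendix A.1. The idea is that the difference vectors of $m$ types form a basis, so $-\mathbf 1$ is a linear combination of them. By symmetry, all of its coefficients are nonnegative with probability at least $2^{-m}$, and we are then in the situation of Example 1.

Like [1, Theorem 3], Theorem 1 is aimed at fixed $m$. If $m$ is allowed to grow, the same observation combines with the Sauer–Shelah lemma to give a bound of Wendel's form. This optional refinement recovers the linear dependence on $m$ that appears in the proof in [1]. It is proved in Appendix A.2.

**Proposition 1.** *The probability in Theorem 1 is also at most*
$$n\,2^{-N}\sum_{k<m}\binom Nk\le \frac{2nm}{N+1}.$$

## 4 Distinct Responses Versus Effective Learning

Theorem 1 shows that types are likely to respond differently. Whether the leader can profit from this is a further question.

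In [1], a nonempty proper subset $\Theta'\subset\Theta$ is a *learnable sub-group* if two conditions hold. First, the BSE against $\Theta'$ alone differs from $x^*$. Second, no action is a best response to $x^*$ both for a type in $\Theta'$ and for a type outside it. Theorem 2 of [1] derives effective learning from such a sub-group.

Corollary 1 of [1] asserts that a learnable sub-group exists with probability $1-O(1/N)$, provided that Assumption 1 holds, $\mu$ has full support, and $R$ has no dominant row. The next two examples meet all three hypotheses. In the first, an indifferent type prevents any such split.

**Example 2 (Indifference at the BSE).** Let $m=n=2$, let $R$ be the identity matrix, and let all follower payoffs be independent and uniform on $[0,1]$. One type $\theta_0$ has prior probability $2/3$, and the other $N-1\ge1$ types share the rest equally.

With probability $1/4$, type $\theta_0$ strictly prefers action $2$ against $e_1$ and action $1$ against $e_2$. Each pure strategy then earns at most $1/3$, while $(\frac12,\frac12)$ earns $1/2$. Hence every BSE $x^*$ is interior.

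Suppose that no type is indifferent at $x^*$. Near $x^*$, the leader's payoff is then $qx_1+(1-q)(1-x_1)$, where $q$ is the prior mass choosing action $1$. Since $q\ge2/3$ or $q\le1/3$, this function has nonzero slope, which contradicts optimality. So both actions are best responses for some type, and the second condition fails for every $\Theta'$. Thus, for every $N\ge2$, no learnable sub-group exists with probability at least $1/4$.

In the second example, effective learning itself is impossible.

**Example 3 (Actions That Are Never Played).** Let
$$R=\begin{pmatrix}1&1&0&0\\0&0&1&1\end{pmatrix}.$$
Draw the follower's payoffs independently, uniformly on $[\frac23,1]$ in columns $1,2$ and uniformly on $[0,\frac13]$ in columns $3,4$. Assumption 1 holds with partners $1\leftrightarrow2$ and $3\leftrightarrow4$. Every type answers $e_1$ with action $1$ or $2$, so $U^*=1$ for every prior. No policy can earn more than $T$.

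Neither example affects Theorem 1, but Example 3 shows that the conclusion about learning needs a different hypothesis. The following one covers both the uniform and the Gaussian follower payoffs simulated in [1].

**Theorem 2.** *Consider a random game in which $f$ has a density that is positive on $(0,1)^{m\times n}$, $\mu$ has full support, and $R$ has no dominant row. There is a $p>0$, depending only on $f$, such that the following holds with probability at least $1-mn^2(1-p)^N$. For every sufficiently large $T$, some policy learns effectively.*

The proof, in Appendix B, constructs the policy. If the BSE is pure, we adapt the perturbation used in [1]. Otherwise we use a trigger strategy of the kind familiar from repeated games. The leader offers her favorite outcome and reverts to the BSE as soon as the follower declines it. This policy satisfies Definition 1, but we do not claim that its gain is due to learning alone rather than commitment.

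## 5 Conclusion

The rarity of common best responses in random Stackelberg games follows from expanding one vector in a basis and repeating the experiment on disjoint groups of types. Passing from this fact to effective learning requires more than Assumption 1, and a positive density suffices. We leave open whether Theorem 2 extends to all distributions that satisfy Assumption 1 and have independent, identically distributed columns.

## Appendix A: Omitted Details for Section 3

### A.1 Proof of Theorem 1

*Proof.* Fix an action $j$ with partner $j'$, and put $v_\theta=C^\theta_{\cdot,j}-C^\theta_{\cdot,j'}$. Say that a group $G$ of $m$ types *blocks* $j$ if $-\mathbf 1=\sum_{\theta\in G}a_\theta v_\theta$ with all $a_\theta\ge0$. In that case $\bigcap_{\theta\in G}\mathtt{BR}_\theta(j)$ is empty, since any $x$ in it would satisfy
$$-1=x\cdot(-\mathbf 1)=\sum_{\theta\in G}a_\theta\,(x\cdot v_\theta)\ge0.\tag{1}$$

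Each group blocks $j$ with probability at least $2^{-m}$. Indeed, its $m$ vectors are almost surely a basis of $\mathbb R^m$, because by independence and condition 2 each one avoids the span of those before it. So, almost surely, $-\mathbf 1$ is a nonnegative combination of $(s_\theta v_\theta)_{\theta\in G}$ for at least one of the $2^m$ sign vectors $s\in\{\pm1\}^G$. By independence and condition 1, every sign vector has the same probability of working. Hence the all-plus vector works with probability at least $2^{-m}$.

Now take $\lfloor N/m\rfloor$ disjoint groups. They block $j$ independently, so $\bigcap_{\theta\in\Theta}\mathtt{BR}_\theta(j)$ is nonempty with probability at most $(1-2^{-m})^{\lfloor N/m\rfloor}$. Summing over the $n$ actions proves the theorem. ∎

### A.2 Proof of Proposition 1

The Sauer–Shelah lemma [9, 10] states the following. If $F\subseteq\{\pm1\}^N$, and the restriction of $F$ to every set of $m$ coordinates omits some sign vector, then $|F|\le\sum_{k<m}\binom Nk$. Applying it to the signs of linear functions is a standard device; see Dudley [3].

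*Proof.* Fix $j$ and $v_\theta$ as above. Let $F$ be the set of $s\in\{\pm1\}^\Theta$ for which some $x\in\Delta^m$ has $s_\theta\,x\cdot v_\theta\ge0$ for all $\theta$. As shown in A.1, almost surely every group of $m$ types has a choice of signs that makes $-\mathbf 1$ a nonnegative combination of its signed vectors. By the calculation (1), no member of $F$ restricts to those signs. Hence $|F|\le\sum_{k<m}\binom Nk$ almost surely.

By symmetry, all $2^N$ sign vectors are equally likely to belong to $F$. If $j$ is a common best response, the all-plus vector belongs to $F$, and this has probability $2^{-N}\,\mathbb E|F|$. Summing over $j$ gives the first bound. The second follows from
$$\sum_{k<m}\binom Nk=\sum_{k<m}\frac{k+1}{N+1}\binom{N+1}{k+1}\le\frac{m\,2^{N+1}}{N+1}.\qquad∎$$

## Appendix B: Omitted Details for Section 4

*Proof of Theorem 2.* Since $R$ has no dominant row, $m,n\ge2$. For $a\in[m]$ and $b,k\in[n]$, say that a type has *profile* $(a,b,k)$ if:

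- its payoff at position $(a,b)$ lies in $(0.9,1)$;
- its payoffs in column $k$, other than at position $(a,b)$, lie in $(0.7,0.8)$;
- all its remaining payoffs lie in $(0,0.1)$.

In particular, a type with profile $(a,k,k)$ has $k$ as its unique best response to every strategy.

Each profile has positive probability under $f$. Let $p$ be the least of these probabilities. With probability at least $1-mn^2(1-p)^N$, every profile occurs among the types. Almost surely, no type has two equal payoffs. Fix a realization with both properties, and fix a BSE $x^*$.

**Case 1: $x^*=e_a$ is pure.** Row $a$ is not dominant, so $R_{a',k}>R_{a,k}$ for some $a'$ and $k$. Fix $T\ge2$. The leader always plays $e_a$, except that in round 2 she plays $(1-\varepsilon)e_a+\varepsilon e_{a'}$ if the first response was $k$.

When $\varepsilon=0$, each type has a unique optimal sequence, which repeats its best response to $e_a$. There are finitely many types and sequences, so the same sequences remain uniquely optimal for small $\varepsilon>0$. Relative to the BSE, the leader gains $\varepsilon(R_{a',k}-R_{a,k})>0$ from each type that plays $k$, and her payoff from the other types is unchanged. Types of both kinds exist, and they face different strategies in round 2. The policy therefore learns effectively.

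**Case 2: $x^*$ is not pure.** Let $\rho$ be the largest entry of $R$. We first find $a,b,k$ such that
$$R_{a,b}=\rho,\qquad U(x^*,k)<\rho,\qquad\text{and either } k=b \text{ or } x^*_a\le\tfrac12.\tag{2}$$
Start from any $(a,b)$ with $R_{a,b}=\rho$. If $U(x^*,b)<\rho$, take $k=b$. Otherwise, every row in the support of $x^*$ has entry $\rho$ in column $b$, and we replace $a$ by such a row with $0<x_a^*\le\frac12$. This row is not dominant, so $R_{a,k}<\rho$ for some $k$. Then $U(x^*,k)<\rho$.

Let $u_\theta$ and $w_\theta$ be the one-round payoffs of the leader and the follower when type $\theta$ best responds to $x^*$. Let $\theta^+$ be a type with profile $(a,b,k)$. We claim that
$$u_{\theta^+}<\rho\qquad\text{and}\qquad w_{\theta^+}<C^{\theta^+}_{a,b}.\tag{3}$$
If $k=b$, his unique best response is $b$, and it pays him less than $C^{\theta^+}_{a,b}$ because $x^*_a<1$. If $k\ne b$, then $x_a^*\le\frac12$, so action $k$ pays him between $0.7$ and $0.8$ while every other action pays at most $0.55$. In both cases he plays $k$, and (3) follows from (2).

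Let $\theta^-$ be a type with profile $(a,\ell,\ell)$ for some $\ell\ne b$. Then $C^{\theta^-}_{a,b}<0.1$ and $w_{\theta^-}>0.7$.

The leader now uses the following policy. She starts with $e_a$ and keeps playing it as long as every response has been $b$. After any other response, she plays $x^*$ in all remaining rounds. A type $\theta$ that never departs from $b$ earns $TC^\theta_{a,b}$. If he first departs in round $t$, his best total payoff is
$$(t-1)\,C^\theta_{a,b}+\max_{j\ne b}C^\theta_{a,j}+(T-t)\,w_\theta.\tag{4}$$
For $\theta^+$, expression (4) is strictly increasing in $t$ by (3), so he plays $b$ in the first $T-1$ rounds. For $\theta^-$, it is strictly decreasing in $t$ and exceeds $TC^{\theta^-}_{a,b}$ at $t=1$, so he departs at once. In round 2, these two types face the different strategies $e_a$ and $x^*$.

Against any type $\theta$, the leader earns $\rho\ge u_\theta$ in each round before the departure. She earns at least $0$ in the round of departure, if there is one, and $u_\theta$ in each round after it. Her total is thus at least $(T-1)u_\theta$, and against $\theta^+$ it is at least $(T-1)\rho$. Her expected total is therefore at least
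$$(T-1)\Big(U^*+\mu(\theta^+)\,(\rho-u_{\theta^+})\Big).$$
By (3) and the full support of $\mu$, this exceeds $TU^*$ for all sufficiently large $T$. ∎
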